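# How Much Better than Random Search Can Offline Many-Objective Optimization Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud argued that comparison-based algorithms approximate a Pareto front hardly faster than random search when the number $d$ of objectives is large. His bounds contain unspecified functions of $d$, so they do not compare the two as $d$ grows. We make this comparison for problems of his form, where the fitness is the identity on an unknown down-set of $[0,1]^d$ and zero elsewhere. We count visited points, take the worst case over all down-sets, and require precision $\epsilon$ in the $\ell_p$ Hausdorff distance, with $d\to\infty$ and $e^{-o(d)}\le\epsilon=o(d^{1/p})$. We prove that (i) random search is optimal up to a factor $e^{o(d)}$ if and only if $p=1$ or $p=\infty$; (ii) for every other $p$, a deterministic comparison-based algorithm is exponentially faster, although the base we obtain is barely above 1; (iii) in the Euclidean case, no algorithm gains more than $1.106^d$; (iv) Hausdorff packing numbers are exponentially too small to prove (iii).

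## 1 Introduction

Offline multi-objective optimization seeks an approximation of the whole Pareto front. For the Euclidean Hausdorff distance, Teytaud [1] showed that random search needs about $\epsilon^{-d}$ evaluations, and that every comparison-based algorithm needs $\Omega(\epsilon^{-(d-1)})$ comparisons. The exponents are close for large $d$, and he concluded that little can be gained over random search.

That argument fixes $d$ and lets $\epsilon\to0$. It leaves open what happens when the precision is fixed and objectives are added. Indeed, all the fronts in its lower bound lie within $1/(4d^2)$ of each other, so at fixed $\epsilon$ the bound eventually becomes void.

We show how far the conclusion survives as $d$ grows. Let $N_R$ be the cost of random search and $N_E$ the cost of the best algorithm, in the model defined below. For $d\to\infty$ and $e^{-o(d)}\le\epsilon=o(d^{1/p})$, the results are as follows.

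**Lower bound:** for the Euclidean distance, $N_E\ge1.106^{-d}N_R$ for large $d$. For the $\ell_1$ and $\ell_\infty$ distances, $N_E\ge e^{-o(d)}N_R$.

**Upper bound:** for every $1<p<\infty$ there is $\lambda_p>1$ such that $N_E\le\lambda_p^{-d}e^{o(d)}N_R$. In particular, $1.106$ cannot be replaced by $1+o(1)$.

Both bounds come from a geometric question about splitting an arbitrary probability measure on the cube. Section 2 computes the cost of random search, and Section 3 improves on it. Section 4 proves the lower bounds. Section 5 compares the results and discusses the assumptions.

### State of the art

Random search is used as a reference for many-objective algorithms in [1, 2]. For $p=\infty$ our criterion is the additive $\epsilon$-indicator [3]. For $p=2$ it is the criterion of [1], and the worst-case version of the indicator IGD$^+$ [4].

The case $p=\infty$ amounts to identifying a monotone function on a grid, where the middle-layer lower bound is classical [5, 6]. We include it only to complete the classification. Fronts are approximated by feasibility queries in [7]. Output-sensitive bounds for enumerating finite fronts appear in [8, 9], and the lower bound of [8] hides one additional Pareto point, as ours does. We know of no earlier work that compares the bases of the exponentials in $N_E$ and $N_R$ for finite $p$.

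Several tools are borrowed. Theorem 1 is a random covering argument in the manner of Rogers [10]. Algorithm 2 combines greedy covering [11] with the principle of querying a centerpoint [12]. Lemma 1, which is the main new ingredient, uses the Bhattacharyya bound of coding theory [13].

### Notations and definitions

Fix $p\in[1,\infty]$ and a failure probability $\delta\in(0,1)$. Inequalities between vectors, and the operations $|x|$, $x^+=\max(x,0)$ and $x^-=(-x)^+$, are coordinatewise. We use the normalized norm
$$\|x\|=\Big(\frac1d\sum_i|x_i|^p\Big)^{1/p},$$
with $\|x\|=\max_i|x_i|$ for $p=\infty$. Thus $\|\mathbf 1\|=1$. Put
$$m=d^{1/p}/\epsilon .$$
Precision $\epsilon$ for the usual $\ell_p$ norm on $[0,1]^d$ is the same as precision 1 for $\|\cdot\|$ on $D=[0,m]^d$. We work on $D$ from now on.

A *problem* is a nonempty down-set $\mathcal X\subset D$: if $x\in\mathcal X$, then the box $[0,x]$ lies in $\mathcal X$. Points of $\mathcal X$ are called feasible. As in [1, Section 3], the fitness of $x$ is $x$ if $x$ is feasible and $0$ otherwise. One dominance comparison with the origin therefore decides whether a point $x\neq0$ is feasible.

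An *algorithm* visits $n$ points, possibly adaptively and at random, and observes their fitness. Its output $\mathcal X_n$ is the union of the boxes $[0,z]$ over the origin and the feasible visited points $z$. The distance from $x\in D$ to $[0,z]$ is $\|(x-z)^+\|$.

$N_E$ is the least $n$ for which some algorithm, on every problem, makes the Hausdorff distance between $\mathcal X_n$ and $\mathcal X$ at most 1 with probability at least $1-\delta$. $N_R$ is the same quantity for independent sampling from the best fixed distribution.

All asymptotic statements assume
$$d\to\infty,\qquad m=m(d)\to\infty. \tag{H}$$
For finite $p$, this includes fixed $\epsilon$.

Let $K=\{w\ge0:\|w\|\le1\}$. For finite $p$ its volume is $d^{d/p}\Gamma(1+1/p)^d/\Gamma(1+d/p)$. By Stirling's formula,
$$\operatorname{vol}K=a_p^{\,d}e^{o(d)},\qquad a_p=(pe)^{1/p}\,\Gamma(1+1/p),\qquad a_\infty=1. \tag{1}$$
In particular, $a_1=e$ and $a_2=\sqrt{\pi e/2}=2.0663\ldots$

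Let $\Omega_M$ be the set of points within distance 2 of $[0,M]^d$. Its points satisfy $\sum_i\operatorname{dist}(q_i,[0,M])\le2d$. Hence $\operatorname{vol}\Omega_M\le e^{2sd}(M+2/s)^d$ for every $s>0$, and $s=M^{-1/2}$ gives
$$\operatorname{vol}\Omega_M\le M^de^{4d/\sqrt M}. \tag{2}$$
We write $\Gamma_M=\frac1d\mathbb Z^d\cap[0,M]^d$. This grid has at most $(dM+1)^d$ points.

Finally, for $z\in\mathbb R^d$ let
$$U(z)=\{x:x\ge z\},\qquad V(z)=\{x:\|(x-z)^+\|\le1\}.$$
An infeasible visit to $z$ excludes all of $U(z)$. A feasible visit approximates all of $V(z)$. For a probability measure $\mu$, define
$$\kappa(\mu)=\sup_z\,\min\{\mu(U(z)),\mu(V(z))\},$$
and let $\kappa_d(M)$ be the infimum of $\kappa(\mu)$ over probability measures on $[0,M]^d$. Since $U(z)\cap V(z)=z+K$,
$$\mu(z+K)\le\kappa(\mu)\quad\text{for all }z. \tag{3}$$

## 2 The cost of random search

> **Algorithm 1. Random search.** Draw $q_1,\dots,q_n$ independently and uniformly from $D-K$. Visit $q_1^+,\dots,q_n^+$.

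Sampling slightly outside $D$ allows us to handle fronts that touch the coordinate hyperplanes.

**Theorem 1.** *Under (H),*
$$(m/a_p)^de^{-o(d)}\le N_R\le(m/a_p)^de^{o(d)}\log m .$$
*The lower bound holds for every non-adaptive algorithm.*

**Proof:** Suppose that for each $y\in\Gamma_m$ some $q_j$ lies in $y-(1-1/d)K$. Given $x\in\mathcal X$, round it down to $y\in\Gamma_m$. The corresponding $q_j^+\le y$ is feasible and lies within distance 1 of $x$.

For a given $y$, each draw succeeds with probability at least $\operatorname{vol}K/(4\operatorname{vol}\Omega_m)$. A union bound over $\Gamma_m$, with (1) and (2), gives the upper bound.

For the lower bound, take $\mathcal X=[0,x]$ with $x$ uniform in $D$. Success requires $x\in z+K$, where $z$ is the origin or a visited point. For a non-adaptive algorithm this has probability at most $(n+1)\operatorname{vol}K/m^d$. ∎

## 3 An upper bound beyond random search

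The analysis above credits a visit to $z$ only with $U(z)\cap V(z)$. An adaptive algorithm can use the whole of $U(z)$ or of $V(z)$, although it cannot choose which.

> **Algorithm 2. Greedy splitting on $[0,M]^d$.** Start with $S=\Gamma_M$. While $S\ne\emptyset$:
> 1. Visit a point $z\in[0,M]^d$ that maximizes $\min\{|S\cap U(z)|,\,|S\cap V(z)|\}$.
> 2. If $z$ is feasible, remove $V(z)$ from $S$. Otherwise remove $U(z)$.

**Theorem 2.** *For each $p$ there is $\lambda_p\ge1$, with $\lambda_p>1$ whenever $1<p<\infty$, such that under (H)*
$$N_E\le m^{d-1}(\lambda_pa_p)^{-d}e^{o(d)}\log m .$$
*The algorithm is deterministic and uses one binary comparison per visited point.*

**Proof:** *First step: Algorithm 2.* Restricting $z$ to the cube loses nothing. If $U(z)$ meets the cube, then $z^+$ lies in the cube, $U(z^+)$ has the same intersection with it, and $V(z^+)\supset V(z)$.

Apply the definition of $\kappa_d(M)$ to the uniform measure on $S$. Each iteration removes a fraction at least $\kappa_d(M)$ of $S$, so the number of visits is at most
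$$1+\frac{d\log(dM+1)}{\kappa_d(M)}. \tag{4}$$
A feasible grid point can only be removed by a feasible visit. The final precision is therefore $1+1/d$.

Rescaling by $1+1/d$ and using Lemma 1 below, we obtain precision 1 on $[0,M]^d$ with $(M/(\lambda_pa_p))^de^{o(d)}$ visits, provided that $M\to\infty$ and $M\le d$.

*Second step: localization.* Let $L=\lceil m/d\rceil$ and $M=m/L$, so that $M\to\infty$ and $M\le d$. Divide $D$ into $L^d$ cells of side $M$. They form at most $dL^{d-1}$ diagonal chains, in which the top corner of a cell is the bottom corner of the next.

In each chain, bisection finds the highest feasible such corner, if there is one, in $O(\log m)$ visits. The cells below it lie in the output. Cells whose bottom corner is infeasible miss $\mathcal X$. At most one cell per chain remains, and we apply the first step to it. The total is at most
$$dL^{d-1}\Big(O(\log m)+\big(M/(\lambda_pa_p)\big)^de^{o(d)}\Big),$$
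which gives the claim. ∎

**Lemma 1: splitting a measure.** *For each $p$ there is $\lambda_p\ge1$, with $\lambda_p>1$ whenever $1<p<\infty$, such that*
$$\kappa_d(M)\ge(\lambda_pa_p/M)^de^{-o(d)}\qquad\text{as }d,M\to\infty.$$

**Proof:** Fix $\mu$, and write $\kappa=\kappa(\mu)$ and $\Omega=\Omega_M$. Integrating (3) over $z\in\Omega$ gives $\kappa\ge\operatorname{vol}K/\operatorname{vol}\Omega$. This is the claim with $\lambda_p=1$. From now on, $1<p<\infty$.

Here is the idea. Subtracting a random element of a slightly enlarged $K$ from a point $\xi\sim\mu$ gives a point $z$ for which $\mu(U(z))$ is large. To find mass in $V(z)$, we perturb $\xi$ by a second, closely coupled noise that has smaller norm but still gains entropy. We then draw a second explanation $\xi'$ of this perturbed point. If $\xi'$ is far from $\xi$, uniform convexity puts $\xi'$ in $V(z)$. If it is often close, then $\mu$ is clustered, and a translate of $K$ already has large mass.

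*First step: a bound on clusters.* Let $\varphi(t)=t^p/p$ and $c=p^{1/p}\Gamma(1+1/p)$. Let $G$ have density $g(t)=e^{-\varphi(t)}/c$ on $[0,\infty)$. Then $\mathbb EG^p=1$ and $a_p=ce^{1/p}$. For $t\ge0$ define
$$B(t)=\int_0^\infty\sqrt{g(s)g(s+t)}\,ds .$$
This function decreases continuously from 1 to 0. Marginals of log-concave functions are log-concave [14], so $B$ is log-concave, and hence $B(s+t)\le B(s)B(t)$.

By the Cauchy–Schwarz inequality,
$$B(t)^2<\Pr(G\ge t)\qquad(t>0).$$
The inequality is strict because $g(s+t)/g(s)$ is not constant in $s$ when $p>1$. Let $R$ have independent coordinates with $\Pr(R_i\ge t)=B(t)^2$. It follows that
$$\beta:=(\mathbb ER_1^p)^{1/p}<1 .$$
Put
$$r=\frac{1-\beta}4,\qquad \frac1C=1-\Big(\frac\beta{1-2r}\Big)^p>0,\qquad b(v)=\prod_iB\big((v_i-r)^+\big).$$
We claim that for every $x$,
$$\int_{\|x'-x\|\le r}b\big((x'-x)^-\big)^2\,d\mu(x')\le C\kappa. \tag{5}$$

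Let $z=x-r\mathbf 1-R$. Fix $u=x'-x$ with $\|u\|\le r$, and put $v=(u+r\mathbf 1)^-$. Then
$$x'-z=(u+r\mathbf 1)^++(R-v).$$
The event $R\ge v$ has probability $b(u^-)^2$. Conditionally on it, $R_i-v_i$ is stochastically smaller than $R_i$, because $B(v_i+t)\le B(v_i)B(t)$. By Markov's inequality, $\|R-v\|\le1-2r$ with conditional probability at least $1/C$.

Since $\|(u+r\mathbf 1)^+\|\le2r$, we get $\Pr(x'\in z+K)\ge b(u^-)^2/C$. Integrating over $x'$ and using (3) proves (5).

*Second step: two coupled noises.* The spaces $L^p$ are uniformly convex [15]. So there is $\omega\in(0,1)$, independent of $d$, such that $\|(y+y')/2\|\le\rho-\omega$ whenever $\|y\|,\|y'\|\le\rho$, $\rho\in[1,2]$ and $\|y-y'\|\ge r$. For such $y,y'$ and $0\le\eta\le\frac12$, convexity gives
$$\|(1-\eta)y'+\eta y\|\le\rho-2\eta\omega. \tag{6}$$

For $\gamma>0$ put
$$\theta=\Pr(G\le\gamma),\qquad\eta=\theta/4,\qquad\tau=\eta\omega/2 .$$
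As $\gamma\to0$ we have $\theta\sim\gamma/c$. We can therefore fix $\gamma\le r/2$, depending only on $p$, such that
$$2\gamma\theta^{1/p}\le\tau. \tag{7}$$

Obtain $Y_1$ from $G$ by changing its sign with probability $\frac12$ when $G\le\gamma$, and leaving it unchanged otherwise. Let $Y\in\mathbb R^d$ consist of independent copies of $Y_1$. The two noises are
$$Z=(1-\eta)Y,\qquad W=(1+\tau)|Y|.$$
Denote their densities by $\psi$ and $\chi$, and set
$$\lambda_p=\min\{(1-\eta)2^\theta,\ 1+\tau\}.$$
This exceeds 1 because $\log(1-\theta/4)\ge-\theta/3$.

Let $\zeta=d^{-1/3}$, and let $T$ be the set of $y$ satisfying
$$\big|\|y\|-1\big|\le\zeta,\qquad\|y^-\|\le\gamma\theta^{1/p},\qquad\#\{i:|y_i|\le\gamma\}\ge(\theta-\zeta)d .$$
Since $\mathbb E(Y_1^-)^p\le\gamma^p\theta/2$, Chebyshev's inequality gives $\Pr(Y\in T)\to1$.

On $T$ we have $\prod_ig(|y_i|)\le a_p^{-d}e^{o(d)}$. The density of $Y$ has an additional factor $\frac12$ for each $|y_i|\le\gamma$. So there is $H=(\lambda_pa_p)^{-d}e^{o(d)}$ such that
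$$Y\in T\ \Longrightarrow\ \psi(Z)\le H\ \text{ and }\ \chi(W)\le H. \tag{8}$$

We also need the estimate
$$\int\sqrt{\psi(w)\psi(w+u)}\,dw\le b(u^+)\,b(u^-)\qquad(u\in\mathbb R^d). \tag{9}$$
To prove it, let $\tilde g$ be the density of $Y_1$. It vanishes below $-\gamma$ and satisfies $\tilde g(s)\le g(s^+)$. For $t\ge2\gamma$,
$$\int\sqrt{\tilde g(s)\tilde g(s+t)}\,ds\le\int_0^\infty\sqrt{g\big((s-\gamma)^+\big)\,g(s+t-\gamma)}\,ds\le B(t-2\gamma).$$
The last inequality holds pointwise under the integral, since by convexity
$$\varphi(s)-\varphi\big((s-\gamma)^+\big)\le\gamma\varphi'(s)\le\varphi(s+t-\gamma)-\varphi(s+t-2\gamma).$$
For $0\le t<2\gamma$ the first integral is at most 1. Take $t=|u_i|/(1-\eta)$, use $2\gamma\le r$ and the monotonicity of $B$, and multiply over $i$. This proves (9).

*Third step: resampling.* Let $\xi\sim\mu$ be independent of $Y$, and put
$$z=\xi-W,\qquad Q=\xi-Z .$$
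The density of $Q$ is $f(q)=\int\psi(x-q)\,d\mu(x)$. Given $(\xi,Y)$, draw $\xi'$ from the law $\psi(x'-Q)\,d\mu(x')/f(Q)$, and put $Y'=(\xi'-Q)/(1-\eta)$. The law of $(\xi,\xi',Q)$ is
$$\frac{\psi(x-q)\,\psi(x'-q)}{f(q)}\;d\mu(x)\,d\mu(x')\,dq. \tag{10}$$
It is symmetric in $x$ and $x'$, so $Y'$ has the same law as $Y$.

Consider the event
$$\mathcal G=\Big\{Y\in T,\quad Y'\in T,\quad f(Q)\ge\frac1{d\operatorname{vol}\Omega}\Big\}.$$
For large $d$, $Y\in T$ implies $Q\in\Omega$ and $z\in\Omega$. The part of $\Omega$ where $f<1/(d\operatorname{vol}\Omega)$ contains $Q$ with probability at most $1/d$. Hence $\Pr(\mathcal G)\to1$, uniformly in $\mu$.

Suppose that $\mathcal G$ holds and $\|\xi'-\xi\|>r$. Then $\|Y'-Y\|>r$, and
$$\xi'-z=\big[(1-\eta)Y'+\eta Y\big]+2Y^-+\tau|Y| .$$
By (6) and (7), for large $d$,
$$\|\xi'-z\|\le(1+\zeta-4\tau)+\tau+\tau(1+\zeta)<1 .$$
Thus $\xi'\in V(z)$. By the definition of $\kappa$, at least one of the following therefore holds on $\mathcal G$:

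- (a) $\|\xi'-\xi\|\le r$;
- (b) $\mu(U(z))\le\kappa$;
- (c) $\xi'\in V(z)$ and $\mu(V(z))\le\kappa$.

*Fourth step: bounding the three cases.* Put $A=dH\operatorname{vol}\Omega$.

On $\mathcal G$, (8) bounds the density in (10) by $A\sqrt{\psi(x-q)\psi(x'-q)}$. Integrate over $q$ using (9), and apply $b(u^+)b(u^-)\le\frac12\big(b(u^+)^2+b(u^-)^2\big)$. Exchanging $x$ and $x'$ shows that the two terms have the same integral. By (5), the probability of $\mathcal G$ and (a) is at most $CA\kappa$.

The density $\chi$ is supported on nonnegative vectors. By (8), the probability of $\mathcal G$ and (b) is at most
$$H\int_\Omega\mu(U(z))\,\mathbb 1\{\mu(U(z))\le\kappa\}\,dz\le A\kappa .$$

For (c), condition on $(\xi,Y)$, which fixes $z$ and $Q$. The conditional probability that $Y'\in T$ and $\xi'\in V(z)$ is at most $H\mu(V(z))/f(Q)$. So the probability of $\mathcal G$ and (c) is at most $A\kappa$.

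Adding the three bounds gives $1-o(1)\le(C+2)A\kappa$. By (2), $A\le(M/(\lambda_pa_p))^de^{o(d)}$, and the lemma follows. ∎

## 4 Lower bounds for all algorithms

Put $b_2=0.84\,e$, $b_\infty=1$, and $b_p=e$ for every other $p$.

**Theorem 3.** *Under (H),*
$$N_E\ge m^{d-1}\,b_p^{-d}\,e^{-o(d)} .$$

The bound covers randomized algorithms that see exact fitness values. Since $b_1=a_1$ and $b_\infty=a_\infty$, it matches Theorem 2 for these two norms, up to a factor $e^{o(d)}\log m$.

**Proof:** By Lemma 2 below, it suffices to find a probability measure $\mu$ on $D$ with $\kappa(\mu)\le m^{1-d}b_p^de^{o(d)}$.

*Finite $p$.* Let $\mu$ be uniform on the section $\{x\in D:\sum_ix_i=dm/2\}$. Measure subsets of a hyperplane $\sum_ix_i=t$ by the volume of their projection onto the first $d-1$ coordinates. The measure of the section of $D$ is a symmetric log-concave function of $t\in[0,dm]$, with integral $m^d$. The central section therefore has measure at least $m^{d-1}/d$.

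Fix $\sigma>0$. For $z\in\mathbb R^d$, let $s=m/2-\frac1d\sum_iz_i$. For every $x$ in the section, the coordinates of $w=x-z$ have mean $s$.

If $s\le\sigma$, the points of the section in $U(z)$ lie in a simplex of measure at most
$$\frac{(\sigma d)^{d-1}}{(d-1)!}\le\sigma^{d-1}e^d. \tag{11}$$
If $s>1$, then $\|w^+\|\ge s>1$, so $\mu(V(z))=0$. Taking $\sigma=1$ proves the theorem with $b_p=e$.

*The Euclidean case.* Take $\sigma=0.84$. In view of (11), it remains to bound $\mu(V(z))$ when $s>\sigma$. Let
$$F(t)=\exp\big(3t-\tfrac74(t^+)^2\big)\le e^{9/7}.$$
A point of the section in $V(z)$ satisfies $\sum_iw_i>0.84d$ and $\sum_i(w_i^+)^2\le d$. Hence
$$\prod_{i<d}F(w_i)\ge e^{0.77d-9/7}.$$
These points therefore have measure at most $e^{9/7-0.77d}J^{d-1}$, where
$$J=\int_{\mathbb R}F=\frac13+\sqrt{\frac{4\pi}7}\;e^{9/7}\,\Phi\Big(\sqrt{\tfrac{18}7}\Big)<\frac13+1.340\cdot3.618\cdot0.946<4.92,$$
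and $\Phi$ is the standard normal distribution function. Finally, $4.92\,e^{-0.77}<2.28<0.84\,e$.

*The case $p=\infty$.* The lattice $(1+1/d)\mathbb Z^d$ has $k\ge m/(1+1/d)$ points along each side of $D$. Some level set of the coordinate sum contains at least $k^{d-1}/d$ of its points in $D$. Let $\mu$ be uniform on these points.

If two of them satisfy $x\in U(z)$ and $x'\in V(z)$, then $x'\le x+\mathbf 1$. The lattice spacing forces $x'\le x$, and equality of the sums gives $x'=x$. So $\kappa(\mu)\le dk^{1-d}$. ∎

**Lemma 2.** *For every probability measure $\mu$ on $D$, we have $N_E\ge(1-\delta)/\kappa(\mu)-1$.*

**Proof:** We may assume $\kappa=\kappa(\mu)<1$. Then
$$\mathcal X_0=\{z\in D:\mu(U(z))>\kappa\}$$
is a nonempty down-set. Its points satisfy $\mu(V(z))\le\kappa$, and all other points of $D$ satisfy $\mu(U(z))\le\kappa$.

Fix the random seed of an algorithm and run it for $n$ visits on $\mathcal X_0$, counting the origin as an additional feasible visit. Call $x$ *settled* if it lies in $V(z)$ for a feasible visited $z$, or in $U(z)$ for an infeasible visited $z$. The settled points have measure at most $(n+1)\kappa$.

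If $x$ is not settled, the run on $\mathcal X_0\cup[0,x]$ is identical, and its output is at distance more than 1 from $x$. Averaging over the seed and over $x\sim\mu$ gives $1-\delta\le(n+1)\kappa$. ∎

The lower bound of [1] is the logarithm of a Hausdorff packing number. The next statement limits what that quantity can give, whatever family of problems is chosen.

**Proposition 1.** *Assume (H) and $p<\infty$. If $N$ problems have pairwise Hausdorff distances greater than 1, then*
$$\log_2N\le\big(m/(2^{1/p}a_p)\big)^de^{o(d)}\log m .$$

**Proof:** Let $K'=\{w:\|w^+\|\le\frac12,\ \|w^-\|\le\frac12\}$. There are $2^{d-o(d)}$ orthants with $\lfloor d/2\rfloor$ positive coordinates. By (1), $K'$ has volume $(2^{1/p-1}a_p)^de^{o(d)}$ in each of them.

Repeat the covering argument of Theorem 1, sampling from $\Omega_m$ and using the body $(1-2/d)K'$. It gives a set $S$ with $D\subset S+K'$, whose size is at most the claimed bound.

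To a problem $\mathcal X$, associate the set of $z\in S$ such that $\|(z-y)^+\|\le\frac12$ for some $y\in\mathcal X$. Suppose that $\mathcal X$ and $\mathcal X'$ receive the same set. Given $x\in\mathcal X$, choose $z\in S$ with $x-z\in K'$. Then $z$ belongs to the common set, so some $y\in\mathcal X'$ satisfies
$$\|(x-y)^+\|\le\|(x-z)^+\|+\|(z-y)^+\|\le1 .$$
By symmetry, the two problems are within distance 1. Hence $N\le2^{|S|}$. ∎

## 5 Discussion and conclusion

Theorems 1–3, together with $b_2/a_2<1.1051$, give the comparison announced in the introduction.

**Corollary.** *Assume (H) and $\log m=o(d)$. Then $N_R/N_E=e^{o(d)}$ if and only if $p\in\{1,\infty\}$. For $1<p<\infty$,*
$$\lambda_p^{\,d}e^{-o(d)}\le N_R/N_E\le(b_p/a_p)^de^{o(d)},\qquad\lambda_p>1 .$$
*For $p=2$, the ratio is at most $1.106^d$ for all large $d$.*

**Precision at equal budget.** In the same regime, Theorems 1 and 3 have a direct reading. Whatever budget guarantees Euclidean precision $\epsilon$ for the best algorithm, random search guarantees $1.106\,\epsilon$ with it, once $d$ is large. This supports the thesis of [1] in a strong form. Theorem 2 shows that the relative loss of precision nevertheless does not tend to zero.

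**The limits of packing numbers.** For $p=2$ and $\log m=o(d)$, Proposition 1 and Theorem 3 show that the logarithm of the packing number falls short of $N_E$ by a factor of at least $1.27^d$ for large $d$. In contrast, (4) and Lemma 2 show that $1/\kappa_d$ determines $N_E$ up to a factor $O(d\log(dm))$ and a change of scale by $1+1/d$.

**The form of the output.** Suppose that any subset of $D$ may be returned, and that $\delta<\frac12$. Thickening $\mathcal X_n$ by $\frac12$ turns precision 1 into precision $\frac12$. Conversely, an unsettled $x$ in Lemma 2 also produces the same run on the problem $\{z\in\mathcal X_0:x\notin V(z)\}$, which is at distance at least 1 from $\mathcal X_0\cup[0,x]$. Any precision below $\frac12$ thus needs at least $(1-2\delta)/\kappa(\mu)-1$ visits. So free outputs only rescale the precision in Theorems 2 and 3 by a factor of two.

**The assumptions.** Our worst case ranges over all down-sets, a larger family than the Lipschitz family of [1]. Only visited points are counted. The internal computation of Algorithm 2 is very expensive, and we do not propose it for practical use.

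**What remains open.** The constant $\lambda_p$ from our proof is extremely close to 1, and we have not determined the exact exponential rate for any $1<p<\infty$. In the Euclidean case, the natural next question is whether the uniform measure on a hyperplane section minimizes $\kappa(\mu)$ up to a factor $e^{o(d)}$.
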